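\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{Quantum-inspired truncated total least squares\\ with the optimal number of queries per unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the rank-$d$ truncated total least squares (TTLS) solution $x\in\R^n$ of $Ax\approx b$ under length-squared sampling access to $C=[A,\,b]$. The relative error bound of Zuo, Wei and Xiang for their quantum-inspired algorithm is never smaller than $4$. Under weaker hypotheses, we replace it by a bound that tends to zero at the optimal rate, up to a logarithm. We then give a new algorithm that attains relative error $\epsilon$ by reading at most $d+\rho/\epsilon^2$ entries per unknown, after a preprocessing stage whose size is independent of the dimensions. Here $\rho=(1+\|x\|^2)\|C-C_{(d)}\|_F^2/\sigma_d^2$. This count involves no singular value gap, no condition number and no logarithm. We prove that it is optimal for large $n$ among all adaptive algorithms, within an absolute constant factor for every $\epsilon\le 1/4$, and within a factor $1+o(1)$ as $\epsilon\to0$.
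\begin{description}
\item[Keywords:] Truncated total least squares, sample model, quantum-inspired algorithm, volume sampling, query complexity
\end{description}
\end{abstract}

\section{Introduction}
Let $A\in\R^{m\times n}$ and $b\in\R^m$ both be subject to errors. The total least squares (TLS) problem \cite{GVL80,VHV91} asks for the smallest correction, in the Frobenius norm, of $C=[A,\,b]$ that makes $Ax\approx b$ consistent. An ill-posed problem is regularized by truncation. Let $C=U\Sigma V^T$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$, fix $1\le d\le n$, and let $C_{(d)}$ be the best rank-$d$ approximation of $C$. The TTLS solution \cite{FGHO97} is
\begin{equation}\label{eq:ttls}
x=(V_{11}^T)^\dag v_{21}^T,\qquad V_{11}=V_{1:n,1:d},\quad v_{21}=V_{n+1,1:d}.
\end{equation}
Our standing assumptions are that $\sigma_d>\sigma_{d+1}$, that $V_{11}$ has full column rank, and that $x\ne0$. They say that the solution and its relative error are well defined. Put
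\begin{equation}\label{eq:par}
\begin{gathered}
\xi=\|x\|,\qquad \tau=(1+\xi^2)^{-1/2},\qquad \chi=\xi+\frac1\xi,\qquad g=\sigma_d-\sigma_{d+1},\\
\Gamma=\frac{\|C\|_F}{g},\qquad \Delta=\|C-C_{(d)}\|_F,\qquad \rho=\frac{\Delta^2}{\sigma_d^2\tau^2}.
\end{gathered}
\end{equation}
We often use $\chi=1/(\tau^2\xi)\ge\max\{2,1/\tau\}$. The number $\tau$ is the smallest singular value of $V_{11}$.

Zuo, Wei and Xiang \cite{ZWX22} approximate $x$ by the two-sided sampling of Frieze, Kannan and Vempala \cite{FKV04}, in the model of Tang \cite{Tang19}. Their QiTTLS algorithm has parameters $k\ge d$, $\epsilon_0$ and $\delta$. It samples $p\ge 2^{16}k^8/(\epsilon_0^4\delta)$ rows and reads them completely. Let $\eta$ be the smallest of the gaps $\sigma_i^2-\sigma_{i+1}^2$ over an initial range of indices that includes $1,\dots,d$. Their main theorem assumes, among other things, that $\|b\|>\sigma_{d+1}$ and $\tau>\epsilon_v$, where $\epsilon_v=\sqrt{40k\epsilon_0/\eta}\,\|C\|_F+\epsilon_0/(2\epsilon_0+4)$. It concludes that, with probability $1-\delta$,
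\begin{equation}\label{eq:old}
\frac{\|x_{\rm Qi}-x\|}{\|x\|}\le\frac{\sqrt2\epsilon_v+\tau+1}{\tau-\epsilon_v}\cdot\frac{2\sigma_1}{\|b\|-\sigma_{d+1}}.
\end{equation}
Both factors on the right are at least $2$. Thus \eqref{eq:old} does not show convergence, however large the sample is.

Other randomized TLS methods \cite{XXW19,DSWY19,PN22} read the whole matrix. In the sample model, the strongest general tool we know is the singular value transformation of Bakshi and Tang \cite{BT24}, which improves on \cite{CGLLTW22}. For a polynomial of degree $D$ and additive accuracy $\epsilon'$, their bound on the cost of one output entry is $\widetilde O(D^6\|C\|_F^2/(\sigma_1\epsilon')^2)$. To obtain $x$ in this way one projects $e_{n+1}$ onto the leading singular subspace with $\epsilon'\approx\epsilon/\chi$. A bounded polynomial that separates $\sigma_d$ from $\sigma_{d+1}$ has $D^2=\Omega(\sigma_1/g)$ by Markov's polynomial inequality. Hence this bound is at least of order $\Gamma^2\chi^2/\epsilon^2$ per unknown.

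Lower bounds are known for neighbouring problems. Menand and Waingarten \cite{MW26} and Bhattacharjee, Musco and Rutkowski \cite{BMR26} show that $\widetilde\Theta(\epsilon^{-2})$ entries per coordinate are necessary and sufficient for an additive approximation of the dominant eigenvector of a matrix with bounded entries. Chakrabarti, Herman, Kim and Ozgul \cite{CHKO26} prove a nearly quartic lower bound in $\|C\|_F/\sigma_1$ for sampling from the solution of a linear system.

This paper determines the query cost per unknown of the TTLS solution. There are three results.
\begin{enumerate}
\item The QiTTLS algorithm has relative error $O(\Gamma\chi\sqrt{\log(p/\delta)/p})$, and only the gap at index $d$ is needed (Theorem \ref{thm:qi}). This implies \eqref{eq:old}. The rate is optimal up to the logarithm (Theorem \ref{thm:gap}).
\item A new algorithm attains relative error $\epsilon$ while reading only $d+\lfloor\rho/\epsilon^2\rfloor$ complete rows. Its other queries are bounded independently of $m$ and $n$ (Theorem \ref{thm:main}).
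\item Let $Q_n$ be the optimal number of queries over inputs with $\rho\le\epsilon^2T$, with $\xi$ of prescribed size, and with a sufficiently large fixed bound on $\Gamma$. Then, as $n\to\infty$,
\[
(1-4\epsilon^2)(d+T)-2\sqrt T-2-o(1)\le Q_n/n\le d+T+o(1)
\]
(Theorem \ref{thm:low}). So the leading constant $1$ is sharp.
\end{enumerate}
One always has $d+\rho/\epsilon^2\le2\Gamma^2\chi^2/\epsilon^2$, and for ill-posed problems the saving can be exponential in $d$. For example, if $\sigma_i=2^{-i}$, then $\Gamma^2\ge4^d$ while $\rho\le(1+\xi^2)/3$.

Section \ref{sec:model} describes the model and Section \ref{sec:alg} the algorithms. Section \ref{sec:ana} contains the error estimates and the operation count. The lower bounds are proved in Section \ref{sec:low}, and Section \ref{sec:con} concludes.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $e=e_{n+1}$, and $P$ for the orthogonal projector onto the first $d$ right singular vectors of $C$. For a matrix $X$, let $\Delta(X)^2=\sum_{i>d}\sigma_i(X)^2$. Lists of singular values are padded with zeros. Logarithms are natural, and $\widetilde O$ hides logarithmic factors.

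\section{Sample model and data structure}\label{sec:model}
\begin{Assumption}\label{ass}
Each of the following operations on $C$ is available and counts as one query.
\begin{enumerate}
\item Read an entry, the norm of a row or column, or $\|C\|_F$.
\item Draw a row or column index with probability proportional to its squared norm.
\item Draw an index within a given nonzero row or column with probability proportional to the squared entry.
\end{enumerate}
\end{Assumption}
Binary trees of partial sums of squares support each operation in $O(\log mn)$ time \cite{Tang19,ZWX22}. As in those papers, the data structure is part of the input. Our algorithms do not use column norms or any of the column sampling operations. Our lower bounds remain valid if all the absolute values $|C_{i,j}|$, and hence all the partial sums in the trees, are given free of charge.

\section{Quantum-inspired algorithm}\label{sec:alg}
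Algorithm \ref{alg:qi} is the algorithm of \cite{ZWX22} with free sample sizes. There one takes $q=p$ and rescales the columns of $\hat V$. By Lemma \ref{lem:geo} below, rescaling does not change the output.

\begin{algorithm}[H]
\caption{QiTTLS \cite{ZWX22}.}\label{alg:qi}
\begin{algorithmic}[1]
\REQUIRE $C$ as in Assumption \ref{ass}, and integers $d\le p\le q$.
\STATE Draw $i_1,\dots,i_p$ independently with probabilities $\pi_i=\|C_{i,:}\|^2/\|C\|_F^2$. Define $S$ implicitly by $S_{t,:}=C_{i_t,:}/\sqrt{p\pi_{i_t}}$.
\STATE Draw $j_1,\dots,j_q$ independently with probabilities $\pi'_j=\|S_{:,j}\|^2/\|C\|_F^2$. Form $W\in\R^{p\times q}$ with $W_{:,t}=S_{:,j_t}/\sqrt{q\pi'_{j_t}}$.
\STATE Compute the matrix $\bar U\in\R^{p\times d}$ of the first $d$ left singular vectors of $W$.
\STATE Form $\hat V=S^T\bar U$ and return $x_{\rm Qi}=(\hat V_{1:n,:}^T)^\dag\hat V_{n+1,:}^T$.
\end{algorithmic}
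\end{algorithm}

All rows of $S$ have squared norm $\|C\|_F^2/p$. Hence $\pi'$ is a probability vector, and it is sampled by drawing $t$ uniformly and then drawing an index within row $i_t$ of $C$.

Only step 4 reads complete rows. The new algorithm replaces it. From $W$ and the sampled entries of $b$ it finds coefficients $y$ that express $x$ approximately in terms of the $p$ sampled rows. It then compresses $y$ to $s$ nonzero coefficients before it reads any complete row.

\begin{algorithm}[H]
\caption{CQiTTLS: compressed quantum-inspired algorithm for TTLS.}\label{alg:c}
\begin{algorithmic}[1]
\REQUIRE $C$ as in Assumption \ref{ass}, integers $d\le s\le p\le q$, $\theta\in(0,1/4]$ and $\delta\in(0,1)$.
\STATE Run steps 1--3 of Algorithm \ref{alg:qi}. Write $S=[S_A,\,b_S]$ and read $b_S$. Let $W_A$ be $W$ with the columns having $j_t=n+1$ set to zero.
\STATE Set $y=\bar U(\bar U^TW_AW_A^T\bar U)^\dag\bar U^Tb_S$ and $M=W_AW_A^T+(\zeta_q^2/\theta)I$, with $\zeta_q$ from \eqref{eq:zeta}.
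\STATE Draw $R=\lceil2\theta^{-1}\log(5/\delta)\rceil$ independent $s$-subsets $J\subseteq[p]$, with probabilities proportional to $\det M_{J,J}$.
\STATE Let $z$ minimize $(z-y)^TM(z-y)$ among the vectors supported on one of these subsets.
\STATE Read the at most $s$ rows in the support of $z$ and return $x_{\rm CQi}=S_A^Tz$.
\end{algorithmic}
\end{algorithm}

Here and below,
\begin{equation}\label{eq:zeta}
\zeta_r=5\|C\|_F\sqrt{\frac{\log(120r/\delta)}{r}},
\end{equation}
which decreases with $r\ge1$.

\begin{remark}
Step 3 is volume sampling \cite{DRVW06}. The multiple of the identity in $M$ ensures that a vector $z$ which fits the sampled columns also fits the columns that have not been seen.
\end{remark}

The analysis uses one property of the samples. Let $X$ and $\hat X$ have the same number of columns. We call $\hat X$ \emph{$\zeta$-close} to $X$ if
\[
\bigl|\|\hat Xu\|-\|Xu\|\bigr|\le\zeta\|u\|\qquad\text{for all }u.
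\]
We obtain it from regularized spectral approximation \cite{CMM17} at all scales simultaneously. A similar use of scales appears in \cite{SW25}.

\begin{Lemma}[{\cite[Theorem 7.7.1]{Tropp15}}]\label{lem:bern}
Let $Z_1,\dots,Z_r$ be independent symmetric random matrices with mean zero and $\|Z_i\|\le L$. Let $\sum_i\E Z_i^2\preceq Y$ and $v=\|Y\|$. For $t\ge\sqrt v+L/3$,
\[
\Pr\Bigl(\Bigl\|\sum_iZ_i\Bigr\|\ge t\Bigr)\le\frac{8\,{\rm Tr}\,Y}{v}\exp\Bigl(-\frac{t^2/2}{v+Lt/3}\Bigr).
\]
\end{Lemma}

\begin{Lemma}\label{lem:close}
Let $\pi$ be a probability vector with $\|X_{i,:}\|^2\le\pi_i\|C\|_F^2$ for all $i$. Let $\hat X$ have $r$ independent rows, each equal to $X_{i,:}/\sqrt{r\pi_i}$ with probability $\pi_i$. Then $\hat X$ is $\zeta_r$-close to $X$ with probability at least $1-\delta/5$.
\end{Lemma}
\begin{proof}
Put $F=\|C\|_F^2$, $\ell=\log(120r/\delta)$ and $\lambda_j=4^jF\ell/r$, so that $\zeta_r=5\sqrt{\lambda_0}$. Both $X$ and $\hat X$ have norm at most $\sqrt F$, so we may assume $\lambda_0\le F$.

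Fix $j\ge0$ with $\lambda_j\le F$. Let $G=X^TX$ and $K=F/\lambda_j\ge1$. For $i$ drawn from $\pi$, the vector $a=(G+\lambda_jI)^{-1/2}X_{i,:}^T/\sqrt{\pi_i}$ satisfies $\|a\|^2\le K$. Its second moment $H=G(G+\lambda_jI)^{-1}$ satisfies $H\preceq I$ and ${\rm Tr}\,H\le K$. Let $H'$ be $H$ with its largest eigenvalue raised to $1$. Apply Lemma \ref{lem:bern} to $r$ independent copies of $(aa^T-H)/r$, with
\[
Y=KH'/r,\qquad L=v=K/r,\qquad t=2\sqrt{v\ell}=2^{1-j}.
\]
Except with probability $8(K+1)e^{-\ell}\le16Ke^{-\ell}$, we get
\begin{equation}\label{eq:scale}
\bigl|\|\hat Xu\|^2-\|Xu\|^2\bigr|\le2^{1-j}(\|Xu\|^2+\lambda_j)\qquad\text{for all unit }u.
\end{equation}
These failure probabilities sum to at most $\frac{64}{3}re^{-\ell}\le\delta/5$.

Let $u$ be a unit vector and $h=\|Xu\|$. If $h^2<\lambda_0$, then \eqref{eq:scale} with $j=0$ gives $|\|\hat Xu\|-h|\le2\sqrt{\lambda_0}$. Otherwise choose $j$ with $\lambda_j\le h^2<4\lambda_j$. Dividing \eqref{eq:scale} by $h$ gives
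\[
\bigl|\|\hat Xu\|-h\bigr|\le2\sqrt{\lambda_0}\Bigl(\frac h{\sqrt{\lambda_j}}+\frac{\sqrt{\lambda_j}}h\Bigr)\le5\sqrt{\lambda_0}.\qedhere
\]
\end{proof}

\begin{Lemma}\label{lem:event}
With probability at least $1-4\delta/5$, all of the following hold: $S$ is $\zeta_p$-close to $C$; $W^T$ is $\zeta_q$-close to $S^T$; $W_A^T$ is $\zeta_q$-close to $S_A^T$; and $\Delta(S_A)\le\Delta+\zeta_p$.
\end{Lemma}
\begin{proof}
Apply Lemma \ref{lem:close} to $C$ and, conditionally on $S$, to $S^T$ and $[S_A,\,0]^T$. For the last statement, apply it to the $m\times1$ matrix of row norms of $C(I-P)$. This gives $\|S(I-P)\|_F\le\Delta+\zeta_p$, and $\Delta(S_A)\le\Delta(S)\le\|S(I-P)\|_F$.
\end{proof}

\section{Algorithm analysis}\label{sec:ana}
\subsection{Error estimates}
Bounds on TLS solutions in terms of subspace angles go back to Fierro and Bunch \cite{FB96}. We use the following exact form.

\begin{Lemma}\label{lem:geo}
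Let $\hat V\in\R^{(n+1)\times d}$ have full column rank, let $\hat P$ be the orthogonal projector onto its range, and suppose that $\hat\tau=\|(I-\hat P)e\|>0$. Put $\hat x=(\hat V_{1:n,:}^T)^\dag\hat V_{n+1,:}^T$.
\begin{enumerate}
\item[(a)] Every $v$ in the range of $\hat V$ satisfies $\|v_{1:n}\|\ge\hat\tau\|v\|$.
\item[(b)] The vector $\hat x$ is the shortest one for which $(\hat x,-1)$ is orthogonal to that range. Moreover $(\hat x,-1)=-(I-\hat P)e/\hat\tau^2$.
\item[(c)] We have $\tau=\|(I-P)e\|$ and $\|\hat x-x\|=\|(\hat P-P)e\|/(\tau\hat\tau)$.
\end{enumerate}
\end{Lemma}
\begin{proof}
For $v$ in the range, $|e^Tv|^2\le\|\hat Pe\|^2\|v\|^2=(1-\hat\tau^2)\|v\|^2$. This proves (a). Hence $\hat V_{1:n,:}$ has full column rank, which gives the first claim in (b). If $w$ is orthogonal to the range and $e^Tw=-1$, then $((I-\hat P)e)^Tw=-1$. The shortest such $w$ is $-(I-\hat P)e/\hat\tau^2$.

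Since $V_{11}$ has full column rank, $Pe\ne e$, and (b) applies also to $x$. It gives $1+\xi^2=\|(I-P)e\|^{-2}$. The rest of (c) is the identity
\[
\Bigl\|\frac a{\|a\|^2}-\frac{a'}{\|a'\|^2}\Bigr\|=\frac{\|a-a'\|}{\|a\|\|a'\|}
\]
for $a=(I-P)e$ and $a'=(I-\hat P)e$.
\end{proof}

The next lemma adapts the Davis--Kahan argument \cite{DK70} to close matrices. The largest singular value does not enter.

\begin{Lemma}\label{lem:sub}
Let $\hat X$ be $\zeta$-close to $X$. Then $|\sigma_i(\hat X)-\sigma_i(X)|\le\zeta$ for all $i$. If $\gamma=\sigma_d(X)-\sigma_{d+1}(X)$ is positive and $\zeta\le\gamma/4$, then the projectors onto the first $d$ right singular vectors of $X$ and of $\hat X$ differ by at most $3\zeta/\gamma$ in norm.
\end{Lemma}
\begin{proof}
The first claim follows from the Courant--Fischer theorem. Put $\sigma=\sigma_d(X)$, $G=X^TX$, $\hat G=\hat X^T\hat X$ and $B=G/\sigma+(\sigma+\zeta)I$. Then
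\[
|u^T(\hat G-G)u|\le\zeta\|u\|(2\|Xu\|+\zeta\|u\|)\le\zeta\,u^TBu,
\]
so $\hat G-G=B^{1/2}DB^{1/2}$ with $\|D\|\le\zeta$.

Let $(V_1,\Lambda_1)$ contain the first $d$ eigenpairs of $G$. Let $(\hat V_2,\hat\Lambda_2)$ contain all eigenpairs of $\hat G$ except the first $d$. The distance between the projectors is the norm of $Y=\hat V_2^TV_1$, and
\[
Y=\hat\Lambda_2Y\Lambda_1^{-1}-\hat V_2^TB^{1/2}DB^{1/2}V_1\Lambda_1^{-1}.
\]
A unit vector $u$ in the range of $\hat V_2$ has $\|Xu\|\le\sigma_{d+1}(X)+2\zeta\le\sigma$. Thus $\|B^{1/2}\hat V_2\|^2\le2\sigma+\zeta$. Also $\|B^{1/2}V_1\Lambda_1^{-1}\|^2\le(2\sigma+\zeta)/\sigma^4$. Taking norms and rearranging,
\[
\|Y\|\le\frac{\zeta(2\sigma+\zeta)}{\sigma^2-\sigma_{d+1}(\hat X)^2}\le\frac{\zeta(2\sigma+\zeta)}{\sigma(\gamma-\zeta)}\le\frac{3\zeta}\gamma.\qedhere
\]
\end{proof}

The following estimate is essentially known. The expectation formula \eqref{eq:vol} is the finite version of a result of Belhadji, Bardenet and Chainais \cite{BBC20}, and the estimate of the symmetric polynomials is of the kind used by Guruswami and Sinop \cite{GS12}. We include a proof because the constant matters.

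\begin{Lemma}\label{lem:vol}
Let $M\in\R^{p\times p}$ be positive definite with eigenvalues $\lambda_1\ge\dots\ge\lambda_p$. Let $d\le s\le p$, and draw an $s$-subset $J$ with probability proportional to $\det M_{J,J}$. For $y\in\R^p$, let $D_J$ be the minimum of $(z-y)^TM(z-y)$ over $z$ supported on $J$. Then
\[
\E D_J\le\frac{\|y\|^2}{s-d+1}\sum_{i>d}\lambda_i.
\]
\end{Lemma}
\begin{proof}
Assume $y\neq0$. Write $M=O\Lambda O^T$ with $O$ orthogonal, and put $X=O\Lambda^{1/2}$, $w=X^Ty$ and $\Pi=I-ww^T/\|w\|^2$. Then $D_J$ is the squared distance from $w$ to the row space of $X_{J,:}$. The matrix determinant lemma gives
\[
\det(X\Pi X^T)_{J,J}=\det(M_{J,J})\,D_J/\|w\|^2.
\]
The matrices $X\Pi X^T$ and $\Lambda^{1/2}\Pi\Lambda^{1/2}$ are similar, so their principal minors of order $s$ have the same sum. The minor of the second on $J$ is $(\prod_{i\in J}\lambda_i)\sum_{i\notin J}w_i^2/\|w\|^2$. Let $E_s$ be the $s$th elementary symmetric polynomial of the eigenvalues, with superscripts indicating omitted variables. We obtain
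\begin{equation}\label{eq:vol}
\E D_J=\sum_i(O^Ty)_i^2\,\frac{\lambda_iE_s^{(i)}}{E_s}.
\end{equation}
For $i>1$ we have $\lambda_1E_s^{(1)}-\lambda_iE_s^{(i)}=(\lambda_1-\lambda_i)E_s^{(1,i)}\ge0$. Also $E_s\ge\lambda_1E_{s-1}^{(1)}$. Therefore $\E D_J\le\|y\|^2E_s^{(1)}/E_{s-1}^{(1)}$. Every $s$-subset of $\{2,\dots,p\}$ contains at least $s-d+1$ indices greater than $d$. Hence $(s-d+1)E_s^{(1)}\le E_{s-1}^{(1)}\sum_{i>d}\lambda_i$.
\end{proof}

\begin{Theorem}\label{thm:qi}
Let $q\ge p$ and $\zeta_p\le\tau g/40$. On the event of Lemma \ref{lem:event}, and so with probability at least $1-\delta$, the output of Algorithm \ref{alg:qi} satisfies
\[
\frac{\|x_{\rm Qi}-x\|}{\|x\|}\le\frac{9\chi\zeta_p}g=45\,\Gamma\chi\sqrt{\frac{\log(120p/\delta)}p}.
\]
\end{Theorem}
\begin{proof}
Write $\zeta=\zeta_p\ge\zeta_q$. Let $P_S$ be the projector onto the first $d$ right singular vectors of $S$. By Lemma \ref{lem:sub}, $\|P_S-P\|\le3\zeta/g$, and the gap of $S$ at index $d$ is at least $g-2\zeta\ge0.95g$. Apply the lemma again to $S^T$ and $W^T$. The largest angle $\varphi$ between the range of $\bar U$ and the leading $d$-dimensional left singular subspace of $S$ satisfies $\sin\varphi\le4\zeta/g<1$.

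Multiplication by $S^T$ does not increase this angle. To see this, split a nonzero $u$ in the range of $\bar U$ as $u_1+u_2$, with $u_1$ in that left singular subspace and $u_2$ orthogonal to it. Then $S^Tu_1$ lies in the range of $P_S$, the vector $S^Tu_2$ is orthogonal to that range, and
\[
\frac{\|S^Tu_2\|}{\|S^Tu_1\|}\le\frac{\sigma_{d+1}(S)\|u_2\|}{\sigma_d(S)\|u_1\|}\le\tan\varphi.
\]
Thus $\hat V=S^T\bar U$ has rank $d$. In the notation of Lemma \ref{lem:geo},
\begin{equation}\label{eq:hat}
\|\hat P-P\|\le7\zeta/g,\qquad\hat\tau\ge\tau-7\zeta/g\ge33\tau/40.
\end{equation}
By Lemma \ref{lem:geo}(c), the relative error is at most $\frac{280}{33}\zeta/(g\tau^2\xi)\le9\chi\zeta/g$.
\end{proof}

\begin{remark}
Theorem \ref{thm:qi} implies \eqref{eq:old}. Since $\eta\le2g\|C\|_F$, the hypothesis $\epsilon_v<\tau$ forces $\epsilon_0\le\tau^2/(20\Gamma)$. For $p\ge2^{16}/(\epsilon_0^4\delta)$ we have $\log(120p/\delta)\le2\log p\le2\sqrt p$, and so $\zeta_p\le\epsilon_0\|C\|_F/2\le\tau^2g/40$. Theorem \ref{thm:qi} then bounds the relative error by $9/(40\xi)$. On the other hand, $\|b\|\le\sigma_1\|Pe\|+\sigma_{d+1}\le\sigma_1\xi+\sigma_{d+1}$, so the right side of \eqref{eq:old} is at least $4/\xi$.
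\end{remark}

We now prove the main upper bound.

\begin{Theorem}\label{thm:main}
Let $\epsilon,\delta\in(0,1)$, $\theta\in(0,1/4]$ and $\Delta_*=\max\{\Delta,\epsilon\sigma_d\tau\}$. Suppose that
\begin{equation}\label{eq:cond}
d+\Bigl\lfloor\frac\rho{\epsilon^2}\Bigr\rfloor\le s\le p\le q,\qquad\zeta_p\le\frac{\theta\epsilon g}{100\chi},\qquad\zeta_q\le\frac{\theta^{3/2}\Delta_*}{2\sqrt p}.
\end{equation}
Then the output of Algorithm \ref{alg:c} is a linear combination of at most $s$ rows of $A$, and with probability at least $1-\delta$,
\[
\frac{\|x_{\rm CQi}-x\|}{\|x\|}\le(1+3\theta)\epsilon.
\]
\end{Theorem}
\begin{proof}
Work on the event of Lemma \ref{lem:event}, and put $\omega=\chi\zeta_p/g\le\theta\epsilon/100\le1/400$. Since $\chi\ge\max\{2,1/\tau\}$ and $g\le\sigma_d$,
\begin{equation}\label{eq:small}
\zeta_q\le\zeta_p\le\omega g\tau\le\omega\sigma_d\tau,\qquad\zeta_p\le\omega\sigma_d/2.
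\end{equation}
In particular Theorem \ref{thm:qi} applies, and $\|x_{\rm Qi}-x\|\le9\omega\xi$.

\emph{Step 1: the coefficients $y$.} Let $B=\bar U^TS_A$, $\tilde B=\bar U^TW_A$ and $c=\bar U^Tb_S$. For a unit vector $u\in\R^d$,
\[
\|S^T\bar Uu\|\ge\sigma_d(W)-\zeta_q\ge\sigma_d-3\zeta_p.
\]
The first $n$ coordinates of $S^T\bar Uu$ form $B^Tu$. By Lemma \ref{lem:geo}(a), \eqref{eq:hat} and \eqref{eq:small},
\begin{equation}\label{eq:B}
\sigma_d(B)\ge(\tau-7\zeta_p/g)(\sigma_d-3\zeta_p)\ge(1-9\omega)\sigma_d\tau.
\end{equation}
Since $W_A^T$ is $\zeta_q$-close to $S_A^T$, it follows that
\[
\bigl|\|\tilde B^Tu\|-\|B^Tu\|\bigr|\le\zeta_q\le1.1\,\omega\|B^Tu\|.
\]
Put $N=(BB^T)^{-1/2}$ and $K=N\tilde B\tilde B^TN$. The eigenvalues of $K$ lie between $(1-1.1\omega)^2$ and $(1+1.1\omega)^2$, so $\|K^{-1}-I\|\le3\omega$. The matrix $B^TN$ has orthonormal columns, and
\[
x_{\rm Qi}=(B^TN)Nc,\qquad S_A^Ty=(B^TN)K^{-1}Nc,\qquad y=\bar UNK^{-1}Nc.
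\]
In particular $\|Nc\|=\|x_{\rm Qi}\|\le(1+9\omega)\xi$. With \eqref{eq:B}, this gives
\begin{equation}\label{eq:y}
\|S_A^Ty-x\|\le13\omega\xi,\qquad\|y\|\le\frac{(1+3\omega)(1+9\omega)}{1-9\omega}\frac\xi{\sigma_d\tau}\le(1+25\omega)\frac\xi{\sigma_d\tau}.
\end{equation}

\emph{Step 2: the matrix $M$.} For every $u\in\R^p$,
\begin{equation}\label{eq:dom}
\|S_A^Tu\|^2\le(\|W_A^Tu\|+\zeta_q\|u\|)^2\le(1+\theta)\,u^TMu.
\end{equation}
Lemmas \ref{lem:event} and \ref{lem:sub} give $\Delta(W_A)\le\Delta(S_A)+\zeta_q\sqrt p\le\Delta+\zeta_p+\zeta_q\sqrt p$. By \eqref{eq:small}, $\zeta_p\le\theta\Delta_*/100$. Hence, by \eqref{eq:cond},
\begin{equation}\label{eq:tail}
\Bigl(\sum_{i>d}\lambda_i(M)\Bigr)^{1/2}\le\Delta+\zeta_p+2\zeta_q\sqrt{p/\theta}\le(1+1.01\theta)\Delta_*.
\end{equation}

\emph{Step 3: compression.} Condition on $S$ and $W$. By Markov's inequality, a single subset exceeds $1+\theta$ times the bound of Lemma \ref{lem:vol} with probability at most $1/(1+\theta)$. All $R$ subsets do so with probability at most $e^{-\theta R/2}\le\delta/5$. Outside this event, \eqref{eq:y}--\eqref{eq:tail} give
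\[
\frac{\|S_A^T(z-y)\|}\xi\le(1+\theta)(1+25\omega)(1+1.01\theta)\frac{\Delta_*}{\sigma_d\tau\sqrt{s-d+1}}.
\]
The last fraction is at most $\epsilon$, because $s-d+1\ge\max\{1,\rho/\epsilon^2\}$. Adding the first bound in \eqref{eq:y}, the relative error is at most
\[
\bigl[0.13\theta+(1+\theta)(1+0.25\theta)(1+1.01\theta)\bigr]\epsilon\le(1+3\theta)\epsilon.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:exact}
To obtain error at most $\epsilon$, apply the theorem with $\epsilon/(1+3\theta)$. This requires $s=d+\lfloor(1+3\theta)^2\rho/\epsilon^2\rfloor$, which equals $d+\lfloor\rho/\epsilon^2\rfloor$ for small enough $\theta$. Since $\Delta_*\ge\epsilon\|C\|_F/(\Gamma\chi)$, upper bounds on $\rho$, $\Gamma$ and $\chi$ suffice for choosing $s$, $p$ and $q$.
\end{remark}

\subsection{Computational complexity}\label{sec:cost}
The conditions \eqref{eq:cond} can be met with
\[
p=\widetilde O\Bigl(\frac{\Gamma^2\chi^2}{\theta^2\epsilon^2}\Bigr),\qquad q=\widetilde O\Bigl(\frac{p\|C\|_F^2}{\theta^3\Delta_*^2}\Bigr)=\widetilde O(p^2/\theta).
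\]
Neither size depends on $m$ or $n$, and the dependence on $1/\delta$ is polylogarithmic. The steps of Algorithm \ref{alg:c} have the following costs.
\begin{itemize}
\item Forming $W$ and $b_S$ takes $O(pq)$ queries. If $q>n$, one can instead read $S$ with $O(pn)$ queries.
\item Computing $\bar U$, $y$, $M$ and the eigendecomposition of $M$ takes $O(p^2q)$ operations.
\item Each volume sample then takes $O(ps^3)$ operations \cite{KT12}, and each minimization takes $O(s^3)$ once $My$ is known. No queries are needed.
\item The last step takes at most $s$ queries and $O(s)$ operations for each coordinate of the output.
\end{itemize}
In total the algorithm uses
\begin{equation}\label{eq:cost}
sn+O(p\min\{q,n\})\ \text{queries}\qquad\text{and}\qquad O(sn+p^2q+Rps^3)\ \text{operations}.
\end{equation}
For fixed $\theta$ and every $n$, the number of queries is also $O(pn)=\widetilde O(n\Gamma^2\chi^2/\epsilon^2)$. Up to logarithms, it therefore never exceeds the bound obtained from \cite{BT24} for writing down $x$. If only an implicit description of $x$ is wanted, the preprocessing of \cite{BT24} has a better dependence on $\epsilon$ than ours.

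\section{Lower bounds}\label{sec:low}
Let $\mathcal C_n(d,\rho_0,\xi_0,\Gamma_0)$ be the class of inputs with $n$ unknowns and any $m\ge n+1$ that satisfy the standing assumptions and
\[
\rho\le\rho_0,\qquad\xi_0/2\le\xi\le2\xi_0,\qquad\Gamma\le\Gamma_0.
\]
Consider randomized adaptive algorithms that, on each input in this class, return $\hat x$ with $\|\hat x-x\|\le\epsilon\|x\|$ with probability at least $2/3$. Let $Q_n$ be the least worst-case number of queries of such an algorithm.

In each random family below, the absolute values of the entries are fixed and only signs are random, as in \cite{CHKO26}. Norm and sampling queries then carry no information, and an entry query reveals at most one sign. Hiding a biased coin in each coordinate is also the idea behind the lower bounds in \cite{MW26,BMR26}. To obtain the sharp constant we use a Beta prior. We also couple the noisy rows to $d-1$ noiseless rows, so that the two costs add.

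The \emph{transcript} $\mathcal T$ consists of the random bits of the algorithm and the answers it receives. The symbol $o(1)$ denotes a quantity that tends to zero in probability as $n\to\infty$ (in norm, for vectors), with all other parameters fixed.

\begin{Lemma}\label{lem:post}
Let $v\in\R^N$ be random with $|v_j|\le\kappa/\sqrt N$ for a fixed $\kappa$, and suppose that its coordinates are independent given $\mathcal T$. If $\hat v$ is a function of $\mathcal T$, then as $N\to\infty$,
\[
\|\hat v-v\|^2\ge\sum_j{\rm Var}(v_j\mid\mathcal T)-o(1).
\]
\end{Lemma}
\begin{proof}
Clipping $\hat v_j$ to $[-\kappa/\sqrt N,\kappa/\sqrt N]$ does not increase the error. Given $\mathcal T$, the clipped squared error is a sum of independent terms in $[0,4\kappa^2/N]$. Its conditional mean is at least the displayed sum, and its conditional variance is at most $16\kappa^4/N$. Apply Chebyshev's inequality.
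\end{proof}

\begin{Theorem}\label{thm:low}
Fix $d\ge1$, $\rho_0\ge0$, $\xi_0>0$ and $\epsilon\in(0,1/4]$, and put $T=\rho_0/\epsilon^2$. For every $\Gamma_0$ that is sufficiently large in terms of these parameters,
\[
\max\bigl\{(1-\epsilon^2)d,\ (1-4\epsilon^2)(d+T)-2\sqrt T-2\bigr\}\le\liminf_{n\to\infty}\frac{Q_n}n\le\limsup_{n\to\infty}\frac{Q_n}n\le d+\lfloor T\rfloor.
\]
\end{Theorem}
\begin{proof}
The upper bound follows from Theorem \ref{thm:main} with $\delta=1/3$, Remark \ref{rem:exact} and \eqref{eq:cost}. For the lower bounds take $m=n+1$ and fix a correct algorithm that makes at most $Q_n$ queries.

\emph{Step 1: noiseless inputs.} Let $z_1,\dots,z_d\in\R^n$ have independent uniform entries $\pm n^{-1/2}$. Let the nonzero rows of $C$ be $(z_i,\xi_0/\sqrt d)$ for $i\le d$. The Gram matrix of the $z_i$ is $I+o(1)$. Hence $\rho=0$, $g\ge1-o(1)$, $\|C\|_F^2=d+\xi_0^2$, and
\[
x=\xi_0v+o(1),\qquad v=d^{-1/2}\sum_iz_i,\qquad\|v\|=1+o(1).
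\]
So $C$ belongs to the class with probability tending to $1$. Given $\mathcal T$, the unread signs are independent and uniform. If there are $U$ of them, then $\sum_j{\rm Var}(v_j\mid\mathcal T)=U/(dn)$. By Lemma \ref{lem:post} with $\hat v=\hat x/\xi_0$, success forces $U/(dn)\le\epsilon^2+o(1)$. This proves the first lower bound. It also proves the second when $\rho_0=0$, so assume now that $\rho_0>0$.

\emph{Step 2: noisy inputs.} Put
\[
\rho_1=(1-\epsilon^2)\rho_0,\qquad T_1=\frac{\rho_1}{\epsilon^2},\qquad\nu=1+\sqrt{T_1}+2\rho_1,\qquad c^2=\frac{\nu\rho_1}{\nu-1}.
\]
Let $w=1/(2\sqrt{d-1})$ if $d>1$, and $w=0$ if $d=1$. Since $c^2/\nu<1/2$, we can define $\alpha>0$ by $\alpha^2+c^2/\nu+2w^2(d-1)=1$.

Let $f_1,\dots,f_d$ be the first $d$ coordinate vectors of $\R^n$. Call the other $N=n-d$ coordinates \emph{hidden}. The following random vectors are supported on the hidden coordinates.
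\begin{itemize}
\item The vectors $z_1,\dots,z_{d-1}$ have independent uniform entries $\pm N^{-1/2}$.
\item Independently, $\mu$ has independent entries with $(1+\mu_j)/2\sim{\rm Beta}(\frac{\nu-1}2,\frac{\nu-1}2)$. Thus $\E\mu_j^2=1/\nu$.
\item Given these, $Y_1,\dots,Y_{m'}$ have independent entries $\pm1$ and $\E Y_r=\mu$, where $m'=m-d+1$.
\end{itemize}
The rows of $C$ are
\[
L\,(z_i+f_i,\ 0)\quad(i<d),\qquad\frac1{\sqrt{m'}}\Bigl(\alpha f_d-2w\sum_{i<d}f_i+\frac{cY_r}{\sqrt N},\ \xi_0\Bigr)\quad(r\le m'),
\]
where the constant $L$ is chosen below. Define
\[
v=\alpha f_d+\frac{c\mu}{\sqrt N}+w\sum_{i<d}(z_i-f_i).
\]
By the law of large numbers, the Gram matrix of $z_1+f_1,\dots,z_{d-1}+f_{d-1},v$ is ${\rm diag}(2,\dots,2,1)+o(1)$.

\emph{Step 3: the solution and the parameters.} Let $C_0$ be $C$ with each $Y_r$ replaced by $\mu$. Its last $m'$ rows all equal $(v-w\sum_{i<d}(z_i+f_i),\xi_0)/\sqrt{m'}$. Thus its row space is spanned by $(v,\xi_0)$ and the vectors $(z_i+f_i,0)$. By Lemma \ref{lem:geo}(b), its TTLS solution is the shortest $x_0$ with $v^Tx_0=\xi_0$ and $(z_i+f_i)^Tx_0=0$ for $i<d$. Therefore $x_0=\xi_0v+o(1)$.

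Put $\beta=\sqrt{1+\xi_0^2}$. The first $d$ singular values of $C_0$ converge to those of
\[
H=\begin{pmatrix}\sqrt2L\,I_{d-1}&0\\-\sqrt2w\mathbf 1^T&\beta\end{pmatrix},\qquad\text{where}\qquad H^{-1}=\begin{pmatrix}I_{d-1}/(\sqrt2L)&0\\w\mathbf 1^T/(L\beta)&1/\beta\end{pmatrix}.
\]
As $L\to\infty$ we have $\sigma_d(H)\to\beta$. Fix $L$, independently of $n$, so that $\sigma_d(H)^2>(1-\epsilon^2)\beta^2$.

Let $Z=C-C_0$. The law of large numbers over the columns gives $\|Z\|_F^2=c^2(1-1/\nu)+o(1)=\rho_1+o(1)$. Given $\mu$, the entries of $Z$ are independent and centered. They vanish outside an $m'\times N$ block and are bounded by $2c/\sqrt{m'N}$. Hence
\[
\E\|Z\|^4\le\E\|Z^TZ\|_F^2\le16c^4(1/N+1/m')\to0.
\]
Since $C$ is $\|Z\|$-close to $C_0$, Lemmas \ref{lem:sub} and \ref{lem:geo} give
\[
x=\xi_0v+o(1),\qquad\sigma_d=\sigma_d(H)+o(1),\qquad\sigma_{d+1}=o(1).
\]
Moreover $\Delta\le\|Z\|_F$, so $\rho\le\rho_1\beta^2/\sigma_d(H)^2+o(1)$, and this constant is smaller than $\rho_0$. Finally, $\|C\|_F$ does not depend on $n$. Thus, for large $\Gamma_0$, the input belongs to the class with probability tending to $1$.

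\emph{Step 4: the posterior variance.} Let $U$ be the number of unread signs in $z_1,\dots,z_{d-1}$. Let $k_j$ be the number of signs of $Y_1,\dots,Y_{m'}$ read in hidden column $j$, and let $\bar k=N^{-1}\sum_jk_j$. Then
\begin{equation}\label{eq:count}
Q_n/N\ge d-1-U/N+\bar k.
\end{equation}
Once the random bits are fixed, a given transcript occurs exactly when certain specified signs take specified values. Its likelihood therefore factorizes, even though the algorithm is adaptive. Given $\mathcal T$, the $\mu_j$ and the unread signs of the $z_i$ are independent, and those signs are uniform. Each $(1+\mu_j)/2$ has a Beta distribution whose parameters sum to $\nu-1+k_j$. With $\bar\mu_j=\E(\mu_j\mid\mathcal T)$, the formula for the variance of a Beta distribution gives
\[
\sum_{j\ \rm hidden}{\rm Var}(v_j\mid\mathcal T)=\frac{w^2U}N+\frac{c^2}N\sum_j\frac{1-\bar\mu_j^2}{\nu+k_j}.
\]
By Jensen's inequality, $N^{-1}\sum_j\bar\mu_j^2\le\E(\|\mu\|^2/N\mid\mathcal T)=1/\nu+o(1)$, because $\|\mu\|^2/N\to1/\nu$ in $L^1$. The Cauchy--Schwarz inequality then gives
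\[
\frac1N\sum_j\frac{1-\bar\mu_j^2}{\nu+k_j}\ge\frac1N\sum_j\frac{(1-\bar\mu_j^2)^2}{\nu+k_j}\ge\frac{(1-1/\nu)^2}{\nu+\bar k}-o(1).
\]
The algorithm succeeds with probability at least $2/3-o(1)$. On that event, Lemma \ref{lem:post} applied to the hidden coordinates of $\hat x/\xi_0$ shows that
\[
\frac{w^2U}N+\frac{\rho_1(1-1/\nu)}{\nu+\bar k}\le\epsilon^2+o(1).
\]
Each term separately obeys this bound, and $U=0$ when $d=1$. Hence $U/N\le4\epsilon^2(d-1)+o(1)$ and
\[
\bar k\ge T_1-T_1/\nu-\nu-o(1)\ge(1-2\epsilon^2)T_1-2\sqrt{T_1}-1-o(1).
\]
Substituting these in \eqref{eq:count} and using $T_1=(1-\epsilon^2)T$ proves the second lower bound.
\end{proof}

\begin{remark}
The lower bound in Theorem \ref{thm:low} is always at least $(d+T)/70$: use its first term if $T\le64$ and its second term otherwise. The ratio of the upper and lower bounds tends to $1$ whenever $\epsilon\to0$ and $d+T\to\infty$, whatever the relative sizes of $d$ and $T$. It also tends to $1$ as $\epsilon\to0$ when $\rho_0=0$.
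\end{remark}

The gap has disappeared from the coefficient of $n$. The last theorem shows that it must remain in the other term of \eqref{eq:cost}. For $n=1$, Algorithm \ref{alg:qi} needs only $O(p)$ queries, so the theorem also shows that the worst-case rate in Theorem \ref{thm:qi} is optimal up to the logarithm.

\begin{Theorem}\label{thm:gap}
Let $d=n=1$, $\rho_0=\infty$, $\Gamma_0\ge10$ and $0<\epsilon\le1/10$. Let $\xi_0>0$ lie outside $(1/2,2)$, and put $\chi_0=\xi_0+1/\xi_0$. Then $Q_1\ge\Gamma_0^2\chi_0^2/(2000\epsilon^2)$.
\end{Theorem}
\begin{proof}
Put $\mu_0=5/(\Gamma_0\chi_0)\le1/5$, $\mu_1=(1-4\epsilon)\mu_0$ and $\kappa=\mu_0(1/\xi_0-\xi_0)$. Then $3/\Gamma_0\le|\kappa|\le1/2$. Choose $\alpha,\beta>0$ with $\alpha\beta=1$ and $\alpha^2-\beta^2=\kappa$. Let $C$ have the rows $(\alpha Y_i,\beta)/\sqrt m$, where the $Y_i$ are independent signs with common mean $\mu\in\{\mu_0,\mu_1\}$. We have $\|C\|_F^2=\sqrt{4+\kappa^2}$ and $\sigma_1^2-\sigma_2^2\ge|\kappa|$. Therefore $\Gamma\le\sqrt2\|C\|_F^2/|\kappa|\le\Gamma_0$.

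The leading eigenvector of $C^TC$ is proportional to $(1,x)$. As $m\to\infty$, $x$ converges in probability to the positive root $x(\mu)$ of $\mu(1/x-x)=\kappa$, and $x(\mu_0)=\xi_0$. The number $t=|\log x(\mu)|$ satisfies $2\sinh t=|\kappa|/\mu$. For $\mu_1\le\mu\le\mu_0$ we have $t\ge\log2$, so the derivative of $\log\sinh t$ lies in $[1,5/3]$. Hence
\[
\log\frac{1+\epsilon}{1-\epsilon}<2.4\epsilon\le\Bigl|\log\frac{x(\mu_1)}{x(\mu_0)}\Bigr|\le|\log(1-4\epsilon)|<\log2.
\]
Thus, as $m\to\infty$, the input lies in the class with probability tending to $1$, and a correct algorithm identifies $\mu$ with limiting probability at least $2/3$.

Each query adds at most $(\mu_0-\mu_1)^2/(1-\mu_1^2)\le17\epsilon^2\mu_0^2$ to the relative entropy between the two distributions of the transcript. Pinsker's inequality gives $17\epsilon^2\mu_0^2Q_1\ge2/9$, which proves the claim.
\end{proof}

\section{Conclusions}\label{sec:con}
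We have shown that the QiTTLS algorithm converges under a single gap condition, at a rate that is optimal up to a logarithm. A compression step lowers the cost per unknown to $d+\rho/\epsilon^2$ queries. This number is optimal, and its leading constant is sharp as $\epsilon\to0$.

The sharp statement concerns large $n$. The preprocessing is polynomial in $\Gamma$, $\chi$, $1/\epsilon$ and $1/\theta$, and it does not match the lower bound of Theorem \ref{thm:gap}. Determining the least preprocessing compatible with the optimal cost per unknown remains open. The analysis is in exact arithmetic, and we have not tested the algorithm numerically.

\end{document}
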